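\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\numberwithin{equation}{section}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\TT{\mathbb{T}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\D{\mathcal{D}}
\def\E{\mathcal{E}}
\def\W{\mathcal{W}}
\def\F{\mathcal{F}}
\def\g{\mathfrak{g}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{Finite-dimensional realizations of conditional McKean-Vlasov jump diffusions under two-point transitive forcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the conditional law of a McKean-Vlasov jump diffusion with common noise stays in a finite-dimensional family, so that its optimal stopping problems become finite-dimensional. The state space is any connected manifold, and the idiosyncratic part is any jump diffusion with nonzero noise. The common noise and the mean field act through vector fields whose flows can carry any two points to any other two. We consider nonconstant smooth families of positive $C^1$ densities which are preserved by these flows and work for every mean-field coupling.\\
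On a compact state space such a family exists if and only if the space is a circle, the vector fields are M\"obius fields, and the idiosyncratic noise consists of Cauchy jumps whose intensity is the conjugate function of the drift, up to harmonics of order at most one. A noncompact state space must be $\RR^d$ with affine vector fields. If these are not all divergence-free and the generator satisfies a growth condition, exactly two classes remain: Ornstein-Uhlenbeck models with noise of stable type, and a holomorphic Cauchy class on the line.\\
As an application we find explicitly the optimal time to quit a project in a model with nonlinear drift and state-dependent jumps.
\end{abstract}

\section{Introduction}
Let $B$ be a Brownian motion (the common noise). Let $W$ and $\widetilde N$ be a Brownian motion and a compensated Poisson random measure independent of $B$. We are interested in state dynamics of the form
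\begin{align}
dX(t)&=b(X(t))dt+\beta(X(t))dW(t)+\int\gamma(X(t^-),\zeta)\widetilde N(dt,d\zeta)+\sum_{j=1}^rV_j(X(t))\circ dU_j(t),\nonumber\\
dU(t)&=\alpha(\mu_t)dt+\sigma(\mu_t)dB(t),\label{state}
\end{align}
where $\mu_t$ is the conditional law of $X(t)$ given the past of $B$. The first three terms are the idiosyncratic part, and we denote their generator by $A$. The mean field and the common noise act through the \emph{forcing fields} $V_1,\dots,V_r$, and we call $(\alpha,\sigma)$ the \emph{coupling}. The conditional law solves the stochastic Fokker-Planck equation (see \cite{AO2})
\begin{equation}\label{FP}
d\<\mu_t,\phi\>=\<\mu_t,A\phi\>dt+\sum_{j=1}^r\<\mu_t,V_j\phi\>\circ dU_j(t).
\end{equation}

Agram and \O ksendal \cite{AO1} use the Markov process $Y(t)=(s+t,X(t),\mu_t)$ to prove a verification theorem for the stopping problem
$$\sup_\tau\EE\Big[\int_0^\tau f(Y(t))dt+g(Y(\tau))\Big].$$
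Their variational inequalities are posed on a space of measures. They solve them in two examples, in which the reward depends only on the conditional mean and this mean is a one-dimensional diffusion. For general rewards one needs the whole law to be a function of a finite-dimensional diffusion. This leads to the following question.

\begin{problem}\label{prob}
Find all $(A,V_1,\dots,V_r)$ for which some finite-dimensional family of laws is invariant under \eqref{FP} for every coupling.
\end{problem}
We call such a family a \emph{realization}. Definition \ref{real} makes this precise: the family is nonconstant and smooth, it consists of positive $C^1$ densities, and the flows of the $V_j$ preserve it.

Two kinds of examples are well known. Linear equations preserve Gaussian laws. On the circle, sinusoidal forcing preserves the Poisson kernels. This is the ansatz of Ott and Antonsen \cite{OA}, which Marvel, Mirollo and Strogatz \cite{MMS} explained by the action of the M\"obius group; see also Berry and Trujillo \cite{BT}. Tanaka \cite{Ta} and T\"onjes and Pikovsky \cite{TP} showed that the ansatz survives additive Cauchy noise, and Cestnik and Pikovsky \cite{CP} extended the reduction to arbitrary initial laws. Without idiosyncratic noise there is an analogue on every sphere \cite{LMS}. In the converse direction, Goldobin and Dolmatova \cite{GD} showed that the Ott-Antonsen ansatz is the only admissible truncation of the circular cumulant series.

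We study Problem \ref{prob} on an arbitrary connected manifold. We assume that $A$ contains some noise and that the flows of the $V_j$ can carry any two points to any other two. The form of the noise, of the forcing and of the family is not prescribed. Under these assumptions we obtain the following.\\
(i) The compact case is classified completely (Theorem \ref{main1}). In dimension $d\ge2$ there is no realization. On the circle there is one exactly when the $V_j$ are M\"obius fields and
$$A=b(x)\partial_x-a(x)|D|,\qquad e^{ix}(b+ia)\text{ extends holomorphically to the unit disc}.$$
Here $-|D|$ is the generator of the Cauchy process. Thus \emph{every} smooth periodic drift admits a realization if it is accompanied by Cauchy jumps of the right state-dependent intensity. The models of \cite{Ta,TP} are those with constant $a$.\\
(ii) A noncompact state space must be $\RR^d$, with forcing fields that are affine in suitable coordinates (Theorem \ref{main1}).\\
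(iii) Suppose that these affine fields are not all divergence-free and that $A$ satisfies a growth condition, which holds for Lipschitz drift and bounded noise coefficients. Then the only models with a realization are linear models with noise of stable type, and the analogue on the line of the class in (i) (Theorem \ref{main2}).

The use of Lie brackets of operators tangent to an invariant manifold is borrowed from filtering and interest rate theory \cite{HMS,BS,FT}. The link between holomorphic maps and Cauchy laws is due to Letac \cite{L}. We also rely on Tits' classification of two-transitive Lie groups \cite{Ti,Kr}. The main new step is to let the forcing squeeze the family to a Dirac mass. The dimension bound survives in the limit, and it forces the jump measure to have so much symmetry that very few L\'evy measures qualify.

Section 2 defines realizations and their tangent operators. Section 3 contains the classification. In Section 4 we solve a nonlinear stopping problem explicitly and list some familiar models with no realization. The facts we use about Lie groups are stated in the Appendix.

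\section{Realizations of the stochastic Fokker-Planck equation}
Let $S$ be a connected smooth manifold without boundary, of dimension $d\ge1$, with a smooth positive measure $dx$. Put $\D=C_c^\infty(S)$; test functions may be complex. The idiosyncratic generator is an operator $A:\D\to C_b(S)$ which, at each $x$ and in a chart around $x$, has the form
\begin{equation}\label{gen}
A\phi(x)=b(x)\cdot\nabla\phi(x)+\tfrac12c(x):\nabla^2\phi(x)+\int_{S\setminus\{x\}}\big\{\phi(y)-\phi(x)-\chi(y)(y-x)\cdot\nabla\phi(x)\big\}\nu(x,dy).
\end{equation}
Here $\chi$ is a cutoff equal to $1$ near $x$, and $c(x)$ is positive semidefinite. The measure $\nu(x,\cdot)\ge0$ is finite outside each neighbourhood of $x$ and integrates $|y-x|^2$ near $x$.

Let $V_1,\dots,V_r$ be complete smooth vector fields, and let $G$ be the group generated by their flows. Our standing assumptions are:
\begin{description}
\item[(N)] $c$ and $\nu$ do not both vanish identically.
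\item[(T)] If $x\neq y$ and $x'\ne y'$, then $g\{x,y\}=\{x',y'\}$ for some $g\in G$.
\end{description}
By Chow's theorem, (T) holds if the Lie algebra generated by the $V_j$ takes arbitrary values at any two distinct points. Examples are $\partial_x,\,x\partial_x$ on $\RR$ and $\cos x\,\partial_x,\,\sin x\,\partial_x$ on $\TT=\RR/2\pi\ZZ$. Condition (T) implies that $G$ is transitive on $S$.

\begin{definition}\label{real}
A realization is a nonconstant family of probability measures $\mu_z=p_z\,dx$, indexed by a connected finite-dimensional manifold $M$, with the following properties. We write $\widehat\phi(z)=\<\mu_z,\phi\>$.
\begin{description}
\item[{\rm(i)}] Each $p_z$ is positive and $C^1$, and $z\mapsto p_z$ is smooth from $M$ to $L^1(S)$.
\item[{\rm(ii)}] There are smooth vector fields $\widehat A,\widehat V_j$ on $M$ with $\widehat A\,\widehat\phi=\widehat{A\phi}$ and $\widehat V_j\,\widehat\phi=\widehat{V_j\phi}$ for all $\phi\in\D$.
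\item[{\rm(iii)}] The fields $\widehat V_j$ are complete.
\end{description}
\end{definition}
Given a realization and any coupling, It\^o's formula shows that $\mu_{Z(t)}$ solves \eqref{FP} whenever
\begin{equation}\label{Z}
dZ(t)=\widehat A(Z(t))dt+\sum_j\widehat V_j(Z(t))\circ dU_j(t).
\end{equation}
Conversely, let $U$ be an $r$-dimensional Brownian motion, and suppose that a smooth equation \eqref{Z} yields solutions of \eqref{FP} from every starting point. Comparing the martingale parts and then the drifts gives (ii). Condition (iii) ensures that the flows of the $V_j$ preserve the family.

For the rest of this section we fix a realization. Let $E_z$ be the complex span of the first derivatives of $z\mapsto\mu_z$ at $z$. It is a finite-dimensional space of finite measures of total mass $0$. If $g_t$ and $\widehat g_t$ are the flows of $V_j$ and $\widehat V_j$, then $\<\mu_{\widehat g_tz},\phi\circ g_{-t}\>$ has derivative $0$ by (ii). So for every $g\in G$ there is a diffeomorphism $\widehat g$ of $M$ with
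\begin{equation}\label{equi}
\mu_{\widehat gz}=g_*\mu_z,\qquad E_{\widehat gz}=g_*E_z.
\end{equation}
We replace $M$ by the open set on which $\dim E_z$ takes its maximal value $n\ge1$. This set is invariant under every $\widehat g$. Connectedness of $M$ will not be used again.

Let $\E\subset C_b(S)$ be a linear space which separates finite complex measures. A linear operator $T:\E\to C_b(S)$ is \emph{tangent on $\E$} if for each $z$ the functional $\phi\mapsto\<\mu_z,T\phi\>$ is given by an element of $E_z$. Equivalently,
\begin{equation}\label{ann}
\<\mu_z,T\phi\>=0\quad\text{whenever $\phi\in\E$ is annihilated by $E_z$.}
\end{equation}
Hence tangency passes to linear combinations, complex conjugates, averages and bounded pointwise limits. When $\E$ is not mentioned it is $\D$. The operators $A$ and $V_j$ are tangent.

\begin{lemma}\label{tan}
Let $T,T'$ be tangent on $\E$.
\begin{description}
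\item[{\rm(a)}] If $\E$ is $G$-invariant and $g\in G$, then $T^g\phi=(T(\phi\circ g^{-1}))\circ g$ is tangent on $\E$.
\item[{\rm(b)}] If $T$ and $T'$ map $\E$ into itself, then $[T,T']$ is tangent on $\E$.
\item[{\rm(c)}] Suppose that $\mu_{z_m}\to\delta_{x_0}$ weakly for some $z_m\in M$. Then the functionals $\phi\mapsto T\phi(x_0)$, with $T$ tangent on $\E$, form a space of dimension at most $n$.
\end{description}
\end{lemma}
\dproof
Part (a) follows from \eqref{equi}.

For (b), choose near a given $z$ smooth vector fields $Y_1,\dots,Y_n$ and $\phi_1,\dots,\phi_n\in\E$ such that the matrix $(Y_i\widehat\phi_l)$ is invertible. There is a unique complex combination $\widehat T=\sum c_iY_i$ with $\widehat T\,\widehat\phi=\widehat{T\phi}$ for all $\phi\in\E$. The $c_i$ are smooth by Cramer's rule. The vector field $[\widehat T,\widehat T']$ then represents $[T,T']$.

For (c), take tangent $T_0,\dots,T_n$ and $\phi_0,\dots,\phi_n\in\E$. Then $\det(\<\mu_{z_m},T_i\phi_l\>)=0$, and in the limit $\det(T_i\phi_l(x_0))=0$.
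\fproof

Now let $S=\RR^d$ or $S=\TT$, with frequencies $\xi,k$ in $\RR^d$ or $\ZZ$. Put $e_\xi(x)=e^{i\xi\cdot x}$, and let $w(D)$ be the Fourier multiplier with symbol $w$. Define $\g_k$ as the space of functions $w$ for which
$$e_kw(D):\ e_\xi\mapsto w(\xi)e_{\xi+k}$$
is tangent on the span of the $e_\xi$. If $w$ is continuous with polynomial growth, Fourier inversion shows that this is equivalent to tangency on $\D$. By conjugation, $w\in\g_k$ implies $\overline{w(-\,\cdot)}\in\g_{-k}$.

\begin{lemma}\label{fou}
Suppose that $\delta_0$ is a weak limit of measures $\mu_z$. Then $\W=\sum_k\g_k$ has dimension at most $n$, and
\begin{equation}\label{br}
w\in\g_k,\ u\in\g_l\quad\Longrightarrow\quad u\,w(\cdot+l)-w\,u(\cdot+k)\in\g_{k+l}.
\end{equation}
If $w\in\g_k$ and $u\in\g_0$, then $u(\cdot+k)-u$ takes finitely many values on $\{w\ne0\}$. Moreover, the product of $w$ with the indicator of any level set of $u(\cdot+k)-u$ belongs to $\g_k$.
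\end{lemma}
\dproof
The first two claims are Lemma \ref{tan}(c) and (b). By \eqref{br}, the space $\g_k$ is invariant under multiplication by $u(\cdot+k)-u$. The values on $\{w\neq0\}$ are roots of the characteristic polynomial of this multiplication operator. Lagrange interpolation gives the last claim.
\fproof

\section{Classification of the conditional McKean-Vlasov jump diffusions with a realization}

\begin{theorem}\label{main1}\textbf{(General state spaces)} Assume {\rm(N)} and {\rm(T)}.
\begin{itemize}
\item[(A)] Let $S$ be compact. A realization exists if and only if there is a diffeomorphism of $S$ onto $\TT$ under which each $V_j$ is a linear combination of $\partial_x$, $\cos x\,\partial_x$, $\sin x\,\partial_x$, and
\begin{equation}\label{cauchy}
A=b(x)\partial_x-a(x)|D|,
\end{equation}
where $b$ and $a\geq0$ are continuous and $v(e^{ix})=ie^{ix}(b(x)+ia(x))$ extends holomorphically to the unit disc. In this case the Poisson kernels form a realization, and $\widehat A$ is the field $\dot z=v(z)$.
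\item[(B)] Let $S$ be noncompact. If a realization exists, then there is a diffeomorphism of $S$ onto $\RR^d$ under which the $V_j$ are affine and $G$ contains all translations.
\end{itemize}
\end{theorem}

In case (B) we write $G=H\ltimes\RR^d$ with $H\subset GL_d(\RR)$. Formula \eqref{gen} defines the symbol $q(x,\xi)=e_{-\xi}(x)Ae_\xi(x)$. For each $x$ it is a \emph{L\'evy exponent}, that is, the logarithm of an infinitely divisible characteristic function. We shall assume
\begin{equation}\label{growth}
\sup_x|q(x+y,\xi)-q(x,\xi)|<\infty\qquad\text{for all }y,\xi\in\RR^d.
\end{equation}
For \eqref{state} this holds if $b$ is Lipschitz and both $\beta$ and the second moments of the jump measures are bounded. We write $H^\infty$ and $H^1$ for the Hardy spaces of the upper half-plane.

\begin{theorem}\label{main2}\textbf{(The affine case)} Assume {\rm(N)} and {\rm(T)}. Let $S=\RR^d$, let the $V_j$ be affine and not all divergence-free, and let $G$ contain the translations. Assume \eqref{growth}. A realization exists if and only if one of the following holds.
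\begin{itemize}
\item[(L)] $A=(Lx)\cdot\nabla+\psi(D)$ for a matrix $L$ and a L\'evy exponent $\psi$, and the functions $\psi\circ h^T$ span a finite-dimensional space as $h$ ranges over the group generated by $H$ and $\{e^{tL}\}_{t\in\RR}$.
\item[(C)] $d=1$ and $A$ has the form \eqref{cauchy}, where $F=b+ia$ is continuous, $a\ge0$ and $F/(x+i)\in H^\infty$.
\end{itemize}
In case (C) the Cauchy laws with centre $\mathrm{Re}\,z$ and scale $\mathrm{Im}\,z>0$ form a realization, and $\widehat A$ is the field $\dot z=F(z)$.
\end{theorem}

The condition on $\psi$ in (L) is what we mean by noise of stable type. Gaussian exponents always satisfy it, and for $d=1$ so do finite sums of stable exponents. For $d=1$ the divergence condition follows from (T). We do not classify the generators for divergence-free affine forcing, or those violating \eqref{growth}.

Condition (T) cannot be replaced by transitivity. For example, the product of two models from Theorem \ref{main1}(A) has a realization on $\TT^2$.

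\subsection{Construction of the realizations}
\emph{The circle.} Let $\mu_z$, $|z|<1$, be the Poisson kernel, so that $\<\mu_z,e_\xi\>=z^\xi$ for $\xi\ge0$. For $\xi\ge1$ we have $Ae_\xi=i\xi(b+ia)e_\xi=\xi\,v(e^{ix})e_{\xi-1}$. This function extends holomorphically to the disc, so
$$\<\mu_z,Ae_\xi\>=\xi z^{\xi-1}v(z).$$
The right side is the derivative of $z^\xi$ along $\dot z=v(z)$. Conjugation and density extend the identity to all test functions. The same computation with $a=0$ applies to $V_j$. The resulting field generates automorphisms of the disc, so it is complete.

\medskip\noindent
\emph{Case (C).} A real $\phi\in\D$ is the boundary value of $2\,\mathrm{Re}\,u$, where $u$ is its Cauchy integral. We have $u'(z)=O((1+|z|)^{-2})$ and $A\phi=2\,\mathrm{Re}(Fu')$. Since $Fu'\in H^\infty$, the Poisson formula gives
$$\widehat\phi(z)=2\,\mathrm{Re}\,u(z),\qquad\widehat{A\phi}(z)=2\,\mathrm{Re}\big(F(z)u'(z)\big).$$
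The fields $V_j$ extend to complete affine fields on the half-plane.

\medskip\noindent
\emph{Case (L).} Consider the real span of the functions $\psi\circ h^T$, $i\xi_l$ and $\xi_l\xi_m$. It has a finite basis $\psi_1,\dots,\psi_n$ of L\'evy exponents. Let $M$ be the interior of the convex cone of L\'evy exponents in this space, and let $\mu_z$ have characteristic function $e^{z(\xi)}$.

Every $\mu_z$ has a nondegenerate Gaussian factor. So $p_z$ is positive and smooth, with all derivatives in $L^1$. Locally $z=z_1+\sum t_j\psi_j$ with $z_1\in M$ and $t_j>0$. Then $p_z$ is obtained by applying $n$ commuting convolution semigroups to $p_{z_1}$. This density lies in the $L^1$-domain of every product of their generators, so $z\mapsto p_z$ is smooth.

The operator $\psi(D)$ is represented by the constant field $\psi$. The map $x\mapsto y+hx$ acts on $M$ by $z\mapsto z\circ h^T+iy\cdot\xi$. This gives complete fields representing the $V_j$ and $(Lx)\cdot\nabla$.

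\medskip
It remains to prove necessity. For the rest of Section 3 a realization is fixed.

\subsection{The forcing group}
\begin{lemma}\label{lie}
The real Lie algebra $\mathfrak h$ of smooth tangent vector fields on $S$ is finite-dimensional.
\end{lemma}
\dproof
By Lemma \ref{tan}, $\mathfrak h$ is a $G$-invariant Lie algebra. By \eqref{equi}, the set of ratios $\rho=p_z/p_{z'}$ is $G$-invariant. So the dimension $k$ of the span of the differentials $d\rho(x)$ does not depend on $x$. Since the family is nonconstant, $k\ge1$.

Suppose that $k<d$. Choose $k$ ratios with independent differentials near some point, and a short nonconstant $C^1$ curve in their common level set. Every ratio is constant along this curve. So there are two distinct points which no ratio separates. By (T) every ratio is then constant, which is a contradiction. Hence $k=d$.

Thus each point has a neighbourhood $O$ on which some ratios $\rho_i=p_{z_i}/p_{z_i'}$, $1\le i\le d$, have independent differentials. By tangency, the linear map
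$$V\mapsto\big(\mathrm{div}(p_{z_i}V),\,\mathrm{div}(p_{z'_i}V)\big)_{i\le d}$$
has finite rank on $\mathfrak h$. A field in its kernel satisfies $V\rho_i=0$ for all $i$, so it vanishes on $O$. Therefore $\mathfrak h|_O$ is finite-dimensional.

Let $\mathfrak k_x\subset\mathfrak h$ consist of the fields vanishing near $x$. Its codimension is finite, and by transitivity it does not depend on $x$. Since $\mathfrak h|_O$ is finite-dimensional, all elements of $\mathfrak k_x$ vanish on one neighbourhood of $x$. For $y$ in that neighbourhood $\mathfrak k_x\subset\mathfrak k_y$, and hence $\mathfrak k_x=\mathfrak k_y$. As $S$ is connected, $\mathfrak k_x$ is independent of $x$. It is therefore $0$.
\fproof

By Theorem \ref{palais}, $G$ is a connected Lie group whose Lie algebra lies in $\mathfrak h$. By (T), it has at most two orbits on the ordered pairs of distinct points, and the flip exchanges them. By Baire's theorem one of them is open, so both are. If $S$ is compact or $d\ge2$, the space of ordered pairs is connected. Then there is a single orbit and Theorem \ref{tits} applies.

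If $S=\RR$ we use Theorem \ref{line}. The first and third groups there commute with a fixed-point-free diffeomorphism $\vartheta$. They preserve the set of pairs $\{x,\vartheta x\}$ and so violate (T). This proves Theorem \ref{main1}(B).

\subsection{Compact state spaces}
Let $S$ be compact and fix $x_0\in S$. Its stabilizer $P$ is parabolic and is transitive on $S\setminus\{x_0\}$. We use the groups $K$, $N$ and $(g_t)$ of Lemma \ref{bruhat}. By part (b) of that lemma, $(g_t)_*\mu_z\to\delta_{x_0}$ as $t\to\infty$. So Lemma \ref{tan}(c) applies.

\begin{lemma}\label{jump}
Let $T$ be tangent. Suppose that $T\phi(x_0)=\int\phi\,d\nu$ for all $\phi$ vanishing near $x_0$, where $\nu$ is a complex Radon measure on $S\setminus\{x_0\}$ with
\begin{equation}\label{levy}
\int\mathrm{dist}(x_0,y)^2\,|\nu|(dy)<\infty.
\end{equation}
If $d\ge2$, then $\nu=0$. If $S=\TT$ with the M\"obius action, then $\nu$ is a multiple of $dy/\sin^2\frac{y-x_0}2$.
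\end{lemma}
\dproof
By Lemma \ref{tan}(a) and (c), these measures form a finite-dimensional space $\mathcal N$ on which $P$ acts continuously. Let $f$ be a smooth probability density on $P$ concentrated near the identity. Then $\nu\mapsto\int f(g)\,g_*\nu\,dg$ is invertible on $\mathcal N$. Its values are absolutely continuous, because $g\mapsto gy$ is a submersion for each $y\neq x_0$. So all elements of $\mathcal N$ are absolutely continuous. By Lemma \ref{bruhat}(d), $N$ acts unipotently on $\mathcal N$.

Suppose that $\mathcal N\ne0$, and take a nonzero $N$-invariant $\nu\in\mathcal N$. Then $|\nu|$ is carried by the open $N$-orbit. An invariant measure on this orbit has a smooth positive density and is unique up to a factor. Since $g_t$ normalizes $N$, it multiplies $|\nu|$ by a constant. This constant is the Jacobian of $g_t$ at the fixed point $y_0$. Thus
$$|\nu|(g_tC)\ge e^{dt}|\nu|(C)\qquad\text{for all Borel sets }C\text{ and }t\geq 0.$$
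In the chart of Lemma \ref{bruhat}(b), let $C$ be a closed ball on which the first coordinate does not vanish. The sets $g_tC$ shrink to $x_0$, and their distance from $x_0$ is at least $\varepsilon e^{-t}$ for some $\varepsilon>0$. Hence
$$\int_{g_tC}\mathrm{dist}(x_0,y)^2\,|\nu|(dy)\ge\varepsilon^2e^{(d-2)t}|\nu|(C).$$
The left side tends to $0$ by \eqref{levy}, and $|\nu|(C)>0$. So $d=1$.

On the circle use the coordinate $u=\cot\frac{y-x_0}2$, in which $N$ acts by translations. Unipotence means that each element of $\mathcal N$ has a polynomial density in $u$. The distance to $x_0$ is of order $1/|u|$ for large $|u|$. So \eqref{levy} forces the polynomial to be constant.
\fproof

\noindent\textbf{Proof of necessity in Theorem \ref{main1}(A).}

\emph{Step 1: $d\ge2$ is impossible.} Since $x_0$ was arbitrary, Lemma \ref{jump} shows that $A$ is a differential operator. Its coefficients are continuous. The average $\bar A=\int_KA^g\,dg$ is tangent. It is invariant under the transitive group $K$, so its coefficients are smooth. By (N), its second order coefficient $\bar c$ vanishes nowhere.

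For $V$ in the Lie algebra of $G$, define on $T^*S$
$$\mathsf h(x,\xi)=\bar c(x)(\xi,\xi),\qquad\mathsf v(x,\xi)=\xi\cdot V(x).$$
The operator $(\mathrm{ad}\,\bar A)^jV$ is tangent and has order at most $j+1$. Its symbol of order $j+1$ is a nonzero constant times the iterated Poisson bracket $\{\mathsf h,\cdot\}^j\mathsf v$. Suppose that none of these symbols vanishes identically. After conjugating by elements of $G$, we get functionals at $x_0$ of every exact order $j+1$. This contradicts Lemma \ref{tan}(c).

So $\{\mathsf h,\cdot\}^j\mathsf v=0$ for some $j$. Then $\mathsf v$ is a polynomial in time along each trajectory of the Hamiltonian $\mathsf h$. The functions $\mathsf v$ coming from $K$ are conserved, and the corresponding fields span every tangent space. Hence the trajectories stay in compact sets and exist for all time. The polynomials are therefore constant, that is, $\{\mathsf h,\mathsf v\}=0$.

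It follows that the tensor $\bar c$ is $G$-invariant. But $g_t$ fixes $x_0$ and its differential there tends to $0$. So $\bar c(x_0)=0$, which is a contradiction.

\emph{Step 2: the circle.} By Theorem \ref{tits}, we may take $S=\TT$ with $G$ the M\"obius group. The L\'evy measure of $-|D|$ at $x$ is $dy/(4\pi\sin^2\frac{y-x}2)$. So Lemma \ref{jump} gives
$$A=b\,\partial_x-a|D|+\tfrac12c\,\partial_x^2,\qquad a,c\ge0.$$
The coefficients are continuous because $Ae_1$ and $Ae_2$ are. Let $a_k,b_k,c_k$ be their Fourier coefficients. Averaging the rotations of $A$ against a character, we find
$$w_k(\xi):=ib_k\xi-a_k|\xi|-\tfrac12c_k\xi^2\in\g_k.$$
The function $\xi$ belongs to $\g_0$ and to $\g_1$, since the M\"obius fields are tangent. By Lemma \ref{fou}, $w_0(\cdot+1)-w_0$ takes finitely many values. Hence $c_0=0$, and so $c\equiv0$. By (N) we have $a_0>0$, and therefore $|\xi|\in\g_0$.

Let $k\ge2$. The function $|\xi+k|-|\xi|$ takes the value $k-2$ only at $\xi=-1$. By Lemma \ref{fou}, the operator
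$$\phi\mapsto w_k(-1)\,e_{k-1}\,\frac1{2\pi}\int_\TT\phi(y)e^{iy}dy$$
is tangent. Its kernel is bounded, so Lemma \ref{jump} gives $w_k(-1)=-ib_k-a_k=0$. Taking conjugates, $b_{-k}+ia_{-k}=0$ for all $k\ge2$. This says that $e^{ix}(b+ia)$ extends holomorphically to the disc.
\fproof

\subsection{The affine case}
We now work under the hypotheses of Theorem \ref{main2}. We need two facts about $H$.

First, $H$ contains $sI$ for some $0<s<1$. Indeed, $H$ is irreducible by (T), so its Lie algebra is the sum of its centre and a semisimple algebra. The semisimple part is traceless, so some central element has nonzero trace. By Schur's lemma this element is $\lambda I$, or $\lambda I+\theta J$ with $J^2=-I$, where $\lambda\ne0$. The one-parameter group it generates contains the required matrix. In particular $\delta_0$ is a weak limit of measures $\mu_z$, and Lemma \ref{fou} applies.

Second, the orbits of $H^T$ in $\RR^d\setminus\{0\}$ are open. Otherwise there would be $\xi,x\ne0$ with $\xi\cdot Cx=0$ for all $C$ in the Lie algebra of $H$. This is impossible, since $Hx$ is open by Section 3.2. So $H^T$ is transitive on $\RR^d\setminus\{0\}$ if $d\ge2$, and $H=(0,\infty)$ if $d=1$.

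If $w\in\g_k$, then $w(\xi)\<\mu_z,e_{\xi+k}\>=\<\eta,e_\xi\>$ for some $\eta\in E_z$. Taking $\mu_z$ close to $\delta_0$, we see that $w$ is continuous and $w(0)=0$. Lemma \ref{tan}(a) gives
\begin{equation}\label{scale}
w\in\g_k,\ h\in H\quad\Longrightarrow\quad w\circ(h^T)^{-1}\in\g_{h^Tk}.
\end{equation}
Thus $\W$ is a continuous finite-dimensional representation of $H$. Its elements have polynomial growth, as one sees by iterating the action of $sI$. They are real analytic on $\RR^d\setminus\{0\}$, because matrix coefficients are analytic and the orbits are open. For $d=1$ they are, on $(0,\infty)$, linear combinations of functions $\xi^\lambda\log^m\xi$ with $\lambda\in\CC$.

We write $\xi^\pm=\max(\pm\xi,0)$.

\begin{lemma}\label{dich}
One of the following holds.
\begin{description}
\item[{\rm(I)}] $\g_k=0$ for all $k\ne0$.
\item[{\rm(II)}] $d=1$, $\g_0=\CC\xi^++\CC\xi^-$, and $\g_{\pm k}=\CC\xi^\pm$ for all $k>0$.
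\end{description}
\end{lemma}
\dproof
Suppose that $k\ne0$ and $0\ne w\in\g_k$. Put $\Delta u=u(\cdot/s)$ for $u\in\W$, so that $\Delta^mw\in\g_{s^mk}$. The function $w$ is not linear. Otherwise the operators $e_{s^mk}w(D)$ would be infinitely many independent tangent vector fields, contrary to Lemma \ref{lie}.

\emph{Step 1: $\g_0$ contains a nonlinear function.} Let $\Lambda\subset\g_0$ be the space of linear functions. Choose a complement $\W'$ of $\Lambda$ in $\W$ which contains all generalized eigenspaces of $\Delta$ for eigenvalues other than $1/s$. Write
$$\Delta^mw=\ell_m+\lambda_mu_m,\qquad\ell_m\in\Lambda,\quad u_m\in\W',\quad\|u_m\|=1,\quad\lambda_m>0.$$
Then $\|\ell_m\|=O(m^ns^{-m})$. The elements of $\W$ are continuous and vanish at $0$, so $\Delta^{-m}\to0$, necessarily at an exponential rate. Passing to $\W/\Lambda$, we see that $\lambda_m$ grows at least exponentially.

The operator
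$$\lambda_m^{-1}\big(e_{s^mk}(\Delta^mw)(D)-\ell_m(D)\big)=e_{s^mk}u_m(D)+\lambda_m^{-1}(e_{s^mk}-1)\ell_m(D)$$
is tangent. Applied to a fixed $\phi\in\D$, the last term is uniformly $O(m^n/\lambda_m)$. Along a subsequence $u_m\to u\in\W'\setminus\{0\}$. Hence $u\in\g_0\setminus\Lambda$.

\emph{Step 2: $d=1$.} If $d\ge2$, then $\{w\ne0\}$ is dense by analyticity. By Lemma \ref{fou} and continuity, $u(\cdot+k)-u$ is constant, so $u(\xi+k)=u(\xi)+u(k)$ for all $\xi$. By \eqref{scale} the same holds for every $k\ne0$. Then $u$ is linear, which is a contradiction.

\emph{Step 3: $w$ is one-sided.} By conjugation and \eqref{scale} we may take $k=1$. If $w\not\equiv0$ on $(-\infty,0)$, the argument of Step 2 gives $u(\xi+l)=u(\xi)+u(l)$ for all $\xi\le0<l$. Then $u$ is odd and is additive on $(0,\infty)$, so again it is linear. Hence every element of $\g_1$ vanishes on $(-\infty,0)$.

The same argument on $[0,\infty)$ now shows that every element of $\g_0$ is linear there. By conjugation it is also linear on $(-\infty,0]$. With Step 1 this gives $\g_0=\CC\xi^++\CC\xi^-$.

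\emph{Step 4: $w$ is a multiple of $\xi^+$.} Since $w(\cdot/2)\in\g_2$, \eqref{br} gives
\begin{equation}\label{omega}
\omega(\xi):=w(\xi/2)\,w(\xi+2)-w(\xi)\,w((\xi+1)/2)\in\g_3.
\end{equation}
The restrictions of $w$ and $\omega$ to $(0,\infty)$ continue holomorphically to the Riemann surface of the logarithm. Continue \eqref{omega} through the upper half-plane towards $\xi=-1$. The continuations of $\omega(\xi)$, $w(\xi/2)$, $w(\xi+2)$ and $w(\xi)$ are holomorphic near $-1$, and the last one is not identically zero. So the continuation of $w((\xi+1)/2)$ is meromorphic at $-1$.

This means that the continuation of $w$ is single-valued and meromorphic at $0$. It has polynomial growth and $w(0+)=0$. So $w$ agrees on $(0,\infty)$ with a polynomial vanishing at $0$.

Choose $w\in\g_1$ monic and of maximal degree $m$. The leading term of $\omega$ is $2^{-m}m\,\xi^{2m-1}$, and $\omega(3\,\cdot)\in\g_1$. Hence $2m-1\le m$, so $m=1$. Now (II) follows from \eqref{scale} and conjugation.
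\fproof

\noindent\textbf{Proof of necessity in Theorem \ref{main2}.}

\emph{Step 1: the symbol takes values in a finite-dimensional space.} The translate of $A$ by $y$ has symbol $q(x+y,\xi)$. By Lemma \ref{tan}(c), the functions $q(y)=q(y,\cdot)$, together with $\W$, span a finite-dimensional space $\mathcal R$. The map $q:\RR^d\to\mathcal R$ is continuous. Indeed, its coordinates are recovered locally from finitely many functions $A\phi$ by Cramer's rule. By \eqref{growth}, each increment $q(\cdot+y)-q$ is bounded.

\emph{Step 2: the spectrum of the increments.} Let $\F u(k)=\int e^{-ik\cdot x}u(x)dx$. The spectrum of a tempered function $f$ is the support of $\F f$. Let $O$ be an open set of frequencies on which $\g_k$ equals a fixed space $\mathcal R_0$. Take a basis $(\psi_j)$ of $\mathcal R$ such that the $\psi_j$ with $j>J$ span $\mathcal R_0$, and write
$$q(x+y)-q(x)=\sum_jf_j(x)\psi_j.$$
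We claim that $f_1,\dots,f_J$ have no spectrum in $O$.

For each pair $(z,\phi)$ with $\phi\in\D$ annihilated by $E_z$, put $u_j(x)=(p_z\,\psi_j(D)\phi)(-x)$. These functions are integrable. Since all translates of $A$ are tangent, \eqref{ann} gives
$$\sum_jf_j*u_j=0.$$
Also by \eqref{ann}, $\sum v_j\psi_j\in\g_k$ if and only if $\sum v_j\F u_j(k)=0$ for all such pairs. So $\F u_j=0$ on $O$ for $j>J$. Moreover, for a given $k\in O$ there are $J$ pairs such that the matrix $(\F u_j^{(i)}(k))_{i,j\le J}$ is invertible.

Let $u$ be the determinant of $(u^{(i)}_j)_{i,j\le J}$ in the convolution algebra $L^1$. Let $\varphi$ be a Schwartz function with spectrum in $O$ and $\F\varphi(k)\ne0$. Convolution with $\varphi$ removes the terms with $j>J$. Cramer's rule then gives $f_j*(\varphi*u)=0$ for $j\le J$. By Wiener's theorem \cite[Theorem 9.3]{R}, a bounded function annihilated by convolution with an integrable one has its spectrum in the zero set of the Fourier transform of the latter. Since $\F(\varphi*u)(k)\neq0$, the claim follows.

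\emph{Step 3: (I) implies (L).} Take $O=\RR^d\setminus\{0\}$. The increments of $q$ are bounded and have spectrum in $\{0\}$, so they are constant. Hence $q$ is affine in $x$. The measure of the jump sizes and the diffusion matrix are then affine in $x$ and nonnegative, so they are constant. Thus $A=V+\psi(D)$ with $V=(Lx)\cdot\nabla$.

The conjugate of $A$ by $s^{-m}I$ is $V+\psi(s^mD)$, which tends to $V$. So $V$ is tangent and $\psi\in\g_0$. By \eqref{scale}, $\g_0$ is $H$-invariant. It remains to prove invariance under $e^{tL}$.

Let $\E$ consist of the functions with Fourier transform in $C_c^\infty(\RR^d\setminus\{0\})$, and let $u\in\g_0$. The operators $V$ and $u(D)$ preserve $\E$. They are tangent on $\E$ because $\D$ is dense in the Schwartz space. Up to sign, their commutator is the multiplier with symbol $(L^T\xi)\cdot\nabla u(\xi)$. By Lemma \ref{tan}(b), this symbol, extended by $0$ at the origin, lies in $\g_0$. So the finite-dimensional space $\g_0$ is invariant under the vector field $L^T\xi$, and hence under its flow. This proves (L).

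\emph{Step 4: (II) implies (C).} Write
$$q(x,\xi)=iF(x)\xi^+-iF_-(x)\xi^-+\rho(x,\xi),$$
with $\rho(x,\cdot)$ in a fixed complement of $\g_0$ in $\mathcal R$. Apply Step 2 on each of the two open half-lines. The increments of $\rho$ are constant, so $\rho=\rho_0+x\rho_1$. The increments of $F$ have spectrum in $[0,\infty)$.

Since $F$ is continuous with bounded increments, it grows at most linearly. For every $y$ we have $(e^{iky}-1)\F F=0$ on $\{k<0\}$, so $F$ has spectrum in $[0,\infty)$. Division by $x+i$ preserves the class of Schwartz functions with spectrum in $(0,\infty)$. By duality the bounded function $F/(x+i)$ also has spectrum in $[0,\infty)$, so it belongs to $H^\infty$.

We check that $F\,\xi^+(D)$ is tangent. Let $\phi\in\D$ be annihilated by $E_z$, and put $u=p_z\,\xi^+(D)\phi$. Since $\xi^+(D)\phi=O(|x|^{-2})$, we have $(x+i)u\in L^1$. By (II), $\int e_ku\,dx=0$ for all $k\ge0$. Differentiating in $k$, we find $(x+i)u\in H^1$. So $Fu\in H^1$ and $\int Fu\,dx=0$, which is \eqref{ann}. In the same way $F_-\,\xi^-(D)$ is tangent.

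It follows that $\rho_0(D)+x\rho_1(D)$ is tangent. Subtracting a translate gives $\rho_1\in\g_0$, so $\rho_1=0$. Then $\rho_0\in\g_0$, so $\rho_0=0$. Finally, $q(x,-\xi)=\overline{q(x,\xi)}$ and $\mathrm{Re}\,q\le0$ give $F_-=\overline F$ and $\mathrm{Im}\,F\ge0$. This proves (C).
\fproof

\section{Applications}
\subsection{Quitting a project with nonlinear dynamics}
A project consists of many production units. A unit at distance $|x|$ from its target setting has efficiency $1/(1+x^2)$. We model the deviation of a typical unit by
\begin{align}
dX(t)&=-\Big(\frac{\kappa X(t)}{1+X(t)^2}+\theta\,m(t)X(t)\Big)dt+\sigma X(t)\circ dB(t)+\frac{\kappa}{1+X(t^-)^2}\,dC(t),\label{ex}\\
m(t)&=\EE\Big[\frac1{1+X(t)^2}\,\Big|\,B(u),\,u\le t\Big].\nonumber
\end{align}
Here $\kappa,\sigma>0$ and $\theta\in\RR$ are constants, $B$ is one-dimensional and $C$ is a standard Cauchy process. The variable $X(0)$ has the centred Cauchy law of scale $z>0$, and $B$, $C$, $X(0)$ are independent. Given a running cost $c\in(0,1)$, we look for
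$$\Phi(z)=\sup_\tau\EE\Big[\int_0^\tau(m(t)-c)\,dt\Big],$$
where $\tau$ ranges over the stopping times of the full filtration with $\EE[\tau]<\infty$.

The idiosyncratic generator is of type (C), with $F(\zeta)=-\kappa/(\zeta+i)$. Put
$$w(y)=e^{-2\kappa/(\sigma^2y)}\Big(1+\frac1y\Big)^{2(\kappa+\theta)/\sigma^2},\qquad I(y)=\int_0^y\Big(\frac1{1+u}-c\Big)w(u)\frac{du}u.$$
The function $I$ increases up to $1/c-1$ and then decreases to $-\infty$. So it has a unique positive zero $z^*$, and $z^*>1/c-1$.

\begin{theorem}
Equation \eqref{ex} has a unique strong solution. The value function and an optimal stopping time are
\begin{equation}\label{val}
\Phi(z)=\frac2{\sigma^2}\int_{z\wedge z^*}^{z^*}\frac{I(y)}{y\,w(y)}\,dy,\qquad\tau^*=\inf\Big\{t\ge0;\ m(t)\le\frac1{1+z^*}\Big\}.
\end{equation}
\end{theorem}
\dproof
First let $m$ be any bounded process, progressively measurable for the filtration of $B$. Let $X$ solve the first line of \eqref{ex}, which has Lipschitz coefficients. Put $R_t=\exp(\sigma B(t)-\theta\int_0^tm(u)du)$. Conditionally on $B$, the process $X/R$ has generator \eqref{cauchy} with $b+ia=F_t$, where $F_t(\zeta)=F(R_t\zeta)/R_t$.

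Since $\mathrm{Im}\,F_t\ge0$, the flow $\Psi_{t,T}$ of $\dot\zeta=F_t(\zeta)$ preserves the closed upper half-plane. For $\xi>0$ put $u(t,\zeta)=\exp(i\xi R_T\Psi_{t,T}(\zeta))$. This function is holomorphic, is bounded together with its first two $\zeta$-derivatives, and solves $\partial_tu+F_tu'=0$. For such functions $|D|u=-iu'$ on $\RR$. Hence $u(t,X(t)/R_t)$ is conditionally a martingale, and the Poisson formula gives
$$\EE[e^{i\xi X(T)}\mid B]=u(0,iz)=e^{-\xi Z(T)},$$
where
$$dZ=\Big(\frac\kappa{1+Z}-\theta mZ\Big)dt+\sigma Z\circ dB,\qquad Z(0)=z.$$
So $\mu_t$ is the centred Cauchy law of scale $Z(t)$, and the second line of \eqref{ex} reads $m=1/(1+Z)$. With this substitution the equation for $Z$ has a unique solution, which is positive. This proves existence and uniqueness.

The generator of $Z$ is
$$\mathcal G=\frac{\kappa-\theta z}{1+z}\,\partial_z+\frac{\sigma^2}2(z\partial_z)^2=\frac{\sigma^2}{2w}\,z\partial_z(w\,z\partial_z).$$
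Let $\varphi$ be the function of $z$ given in \eqref{val}, and put $f(z)=1/(1+z)-c$. Then $\varphi\ge0$ is piecewise $C^2$, and it is $C^1$ because $I(z^*)=0$. We have $\mathcal G\varphi+f=0$ on $(0,z^*)$, while $\varphi=0$ and $f<0$ on $[z^*,\infty)$.

By l'H\^opital's rule, $\int_0^yw(u)\,du/u=O(y\,w(y))$ as $y\to0$. So $\varphi$ and $z\varphi'$ are bounded. It\^o's formula now gives, for every admissible $\tau$,
$$\varphi(z)\ge\EE\Big[\int_0^\tau f(Z(t))dt+\varphi(Z(\tau))\Big]\ge\EE\Big[\int_0^\tau f(Z(t))dt\Big].$$
Replacing $f$ by $1$ in the construction of $\varphi$ gives a bounded solution of $\mathcal G\varphi_1=-1$ on $(0,z^*)$. Hence $\EE[\tau^*]<\infty$. For $\tau=\tau^*$ both inequalities are equalities.
\fproof

\subsection{Models with no realization}
The Kuramoto model on the unit sphere of $\RR^{d+1}$ has forcing fields $v-(v\cdot x)x$, $v\in\RR^{d+1}$. They generate the M\"obius group, so (T) holds. By Theorem \ref{main1}(A), for $d\ge2$ the model has no realization once any idiosyncratic noise is added, Cauchy or otherwise. The same theorem shows that, under (T), a Brownian idiosyncratic component rules out a realization on every compact state space.

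In \cite{AO1} the jumps are square integrable. In that case only the Gaussian models remain.

\begin{corollary}
Under the hypotheses of Theorem \ref{main2}, suppose that $\int|y-x|^2\nu(x,dy)<\infty$ for all $x$. Then a realization exists if and only if $\nu=0$, $c$ is constant and $b$ is affine.
\end{corollary}
\dproof
Gaussian exponents satisfy (L), which gives sufficiency. Case (C) is excluded by (N) and the moment condition. In case (L), suppose that the L\'evy measure of $\psi$ is nonzero. Its images under $s^{-m}I$ span a finite-dimensional space. On this space the norms $\int(1\wedge|y|^2)\,d|\nu|$ and $\int|y|^2d|\nu|$ are equivalent. But by dominated convergence their ratio along these images tends to $0$.
\fproof

For example, the project model of \cite[Section 4.2]{AO1} has the single forcing field $\partial_x$, for which (T) fails. If a feedback along $x\partial_x$ is also allowed, then (T) holds and the jumps exclude every realization. This is a statement about the whole law. A particular statistic, such as the conditional mean, may still satisfy a closed equation.

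\section{Appendix: Transitive Lie groups}
\begin{theorem}[Palais \cite{P}]\label{palais}
If finitely many complete vector fields generate a finite-dimensional Lie algebra, then their flows generate a connected Lie group with that Lie algebra, which acts smoothly and effectively.
\end{theorem}

\begin{theorem}[Tits \cite{Ti}]\label{tits}
Let a connected Lie group $G$ act smoothly and effectively on a connected manifold $S$ of dimension $d\ge1$, and transitively on its ordered pairs of distinct points.

If $S$ is compact, then $G$ is simple, noncompact and centreless, and the stabilizers are parabolic. If in addition $d=1$, the action is that of $PSL_2(\RR)$ on the circle.

If $S$ is noncompact, the action is that of a group $H\ltimes\RR^d$ on $\RR^d$, where $H\subset GL_d(\RR)$ is transitive on $\RR^d\setminus\{0\}$.
\end{theorem}
For a complete proof see Kramer \cite[Theorems A, C and 3.3, Proposition 3.2]{Kr}.

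\begin{theorem}[Lie; see \cite{Gh}]\label{line}
A connected Lie group acting smoothly, effectively and transitively on $\RR$ is, up to a diffeomorphism, the translation group, the orientation-preserving affine group, or the universal cover of $PSL_2(\RR)$ acting on the universal cover of the circle.
\end{theorem}

\begin{lemma}\label{bruhat}
In the compact case of Theorem \ref{tits}, let $P$ be the stabilizer of $x_0$. There are a compact subgroup $K\subset G$, a subgroup $N\subset P$ and a one-parameter subgroup $(g_t)\subset P$ normalizing $N$, with the following properties.
\begin{description}
\item[{\rm(a)}] $K$ is transitive on $S$.
\item[{\rm(b)}] There is a chart centred at $x_0$, from an open set of full measure onto $\RR^d$, in which $g_t=\mathrm{diag}(e^{-m_1t},\dots,e^{-m_dt})$ with $m_i\ge m_1=1$.
\item[{\rm(c)}] $N$ has an open orbit of full measure. It contains a fixed point $y_0$ of $(g_t)$, at which the Jacobian of $g_t$ is at least $e^{dt}$ for $t\ge0$.
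\item[{\rm(d)}] In any continuous finite-dimensional complex representation of $P$, the group $N$ acts by unipotent triangular matrices in a suitable basis.
\end{description}
\end{lemma}
\dproof
We use the Iwasawa and Bruhat decompositions \cite[Chapters VI and VII]{Kn}. Write $G=K\exp(\mathfrak a)N$ with $\exp(\mathfrak a)N\subset P$. This gives (a). Let $g_t=\exp(tY_0)$, where every simple restricted root equals $1$ at $Y_0\in\mathfrak a$.

The root spaces not contained in the Lie algebra of $P$ belong to negative roots. Since $P\ne G$, one of these is the negative of a simple root. The map $Y\mapsto\exp(Y)x_0$ is a diffeomorphism from the sum of these root spaces onto an open set of full measure. This gives (b).

The open Bruhat cell is $Ny_0$, where $y_0$ is the image of $x_0$ under the longest Weyl group element. The point $y_0$ is fixed by $\exp(\mathfrak a)$. Its tangent space is a quotient of the Lie algebra of $N$, on which all eigenvalues of $g_t$ are at least $e^t$. This gives (c).

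Finally, $N$ is the commutator subgroup of the connected solvable group $\exp(\mathfrak a)N$. So (d) follows from Lie's triangularization theorem.
\fproof

\begin{thebibliography}{99}
\bibitem{AO1} N. Agram and B. \O ksendal, Optimal stopping of conditional McKean-Vlasov jump diffusions, arXiv preprint, July 2022.
\bibitem{AO2} N. Agram and B. \O ksendal, Stochastic Fokker-Planck equations for conditional McKean-Vlasov jump diffusions and applications to optimal control, SIAM J. Control Optim. 61 (2023).
\bibitem{BT} H. Berry and L. Trujillo, Geometric origin of exact mean-field reductions: M\"obius symmetry and the Lorentzian ansatz, arXiv:2605.23669.
\bibitem{BS} T. Bj\"ork and L. Svensson, On the existence of finite-dimensional realizations for nonlinear forward rate models, Math. Finance 11 (2001).
\bibitem{CP} R. Cestnik and A. Pikovsky, Exact finite-dimensional reduction for a population of noisy oscillators and its link to Ott-Antonsen and Watanabe-Strogatz theories, arXiv:2207.02302.
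\bibitem{FT} D. Filipovi\'c and J. Teichmann, Existence of invariant manifolds for stochastic equations in infinite dimension, J. Funct. Anal. 197 (2003).
\bibitem{Gh} \'E. Ghys, Groups acting on the circle, Enseign. Math. 47 (2001).
\bibitem{GD} D. S. Goldobin and A. V. Dolmatova, Ott-Antonsen ansatz is the only admissible truncation of a circular cumulant series, arXiv:1908.00230.
\bibitem{HMS} M. Hazewinkel, S. I. Marcus and H. J. Sussmann, Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem, Systems Control Lett. 3 (1983).
\bibitem{Kn} A. W. Knapp, Lie Groups Beyond an Introduction, 2nd ed., Birkh\"auser, 2002.
\bibitem{Kr} L. Kramer, Two-transitive Lie groups, J. Reine Angew. Math. 563 (2003); arXiv:math/0106108.
\bibitem{L} G. Letac, Which functions preserve Cauchy laws?, Proc. Amer. Math. Soc. 67 (1977), 277--286.
\bibitem{LMS} M. Lipton, R. Mirollo and S. H. Strogatz, The Kuramoto model on a sphere: explaining its low-dimensional dynamics with group theory and hyperbolic geometry, Chaos 31 (2021).
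\bibitem{MMS} S. A. Marvel, R. E. Mirollo and S. H. Strogatz, Identical phase oscillators with global sinusoidal coupling evolve by M\"obius group action, Chaos 19 (2009), 043104.
\bibitem{OA} E. Ott and T. M. Antonsen, Low dimensional behavior of large systems of globally coupled oscillators, Chaos 18 (2008), 037113.
\bibitem{P} R. S. Palais, A global formulation of the Lie theory of transformation groups, Mem. Amer. Math. Soc. 22 (1957).
\bibitem{R} W. Rudin, Functional Analysis, 2nd ed., McGraw-Hill, 1991.
\bibitem{Ta} T. Tanaka, Low-dimensional dynamics of phase oscillators driven by Cauchy noise, arXiv:2009.04273.
\bibitem{Ti} J. Tits, Sur certaines classes d'espaces homog\`enes de groupes de Lie, Acad. Roy. Belg. Cl. Sci. M\'em. 29 (1955).
\bibitem{TP} R. T\"onjes and A. Pikovsky, Low-dimensional description for ensembles of identical phase oscillators subject to Cauchy noise, arXiv:2009.04725.
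\end{thebibliography}

\end{document}
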